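\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}

\title{Sharp Bounds for the Bias of Empirical Tail Value-at-Risk\\ under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical estimator of Tail Value-at-Risk (TVaR) understates risk on average. For independent losses, Gribkova, Su and Wang identified the $n^{-1}$ term of its bias and bounded the bias under a H\"older condition on the quantile function. We determine how far these results extend when only every $k$ of the $n$ losses are independent. The losses have a common distribution with a finite mean. If its density is positive and continuous near the quantile, the leading term remains valid for $k\ge4$, and for every such distribution it can fail for $k=3$. If the density is also twice continuously differentiable there, the worst-case remainder has exact order $n^{-5/4}k^{-3/4}$ for $4\le k\le c_0n$, where $c_0>0$ depends on the distribution and the level. We also find the best asymptotic constant in the H\"older bound for each fixed $k\ge2$. It is a Gauss--Hermite sum, except in the Lipschitz case with $k\le3$, where it is infinite. For pairwise independent losses, a global Lipschitz condition restores a finite constant. At level $p\ge1/2$ with $n(1-p)\ge1$, that constant is $\log\frac1{1-p}+O(1)$.

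\medskip\noindent
\textbf{Keywords}: Expected shortfall, finite-sample bias, $k$-wise independence, lower bounds, Gaussian quadrature
\end{abstract}

\section{Introduction}

Insurers and banks use Tail Value-at-Risk (TVaR), or expected shortfall, to set capital, so a systematic error in its estimation becomes a systematic error in capital. Let $X$ be a loss with cumulative distribution function (CDF) $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. For a level $p\in(0,1)$, write $q=1-p$ and $\xi_p=Q(p)$. The TVaR and its empirical estimator are
\[
T_p=\frac1q\int_p^1Q(u)\rd u,\qquad
\widehat T_{n,p}=\frac1q\int_p^1\widehat F_n^{-1}(u)\rd u,
\]
where $\widehat F_n$ is the empirical CDF of observations $X_1,\dots,X_n$, each with CDF $F$.

\citet{gwz} showed that the bias $B_n=\E(\widehat T_{n,p})-T_p$ is non-positive whatever the dependence among the observations. \citet{gsw} measured it for independent and identically distributed (iid) observations. If the density $f$ is positive and continuous near $\xi_p$, their Theorem~3.1 gives
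\begin{equation}\label{lead}
B_n=\ell_n+o(n^{-1}),\qquad \ell_n=-\frac{p}{2nf(\xi_p)}.
\end{equation}
Their Theorem~3.2 assumes instead that, for some $\gamma\in(0,1]$ and all $u$ near $p$,
\begin{equation}\label{holder}
|Q(u)-Q(p)|\le c_\gamma|u-p|^\gamma .
\end{equation}
It then gives
\begin{equation}\label{bound}
-B_n\le(1+o(1))\,\beta_n,\qquad
\beta_n=\frac{c_\gamma}{q}\Big(\frac{pq}{n}\Big)^{(1+\gamma)/2}.
\end{equation}

Thus the sign of the bias requires no independence, while its size was obtained under full independence. Our goal is to find out how much independence \eqref{lead} and \eqref{bound} need. The observations are called \emph{$k$-wise independent} if every $k$ of them are independent. Such samples can be generated from a short random seed \citep{joffe}. Already for $k=2$, every sample average has the same variance as in the iid case. Since \eqref{lead} and \eqref{bound} are both built from the variance $pq/n$ of a sample proportion, one might expect $k=2$ to suffice. It does not.

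Let $\Err_{n,k}$ be the supremum of $|B_n-\ell_n|$ over all $k$-wise independent samples from $F$. For each $F$ with a finite mean and a positive, twice continuously differentiable density near $\xi_p$, we prove that
\begin{equation}\label{summary}
\Err_{n,k}\asymp
\begin{cases}
n^{-1},&k=2,3\text{ and $n$ large},\\
n^{-5/4}k^{-3/4},&4\le k\le c_0n.
\end{cases}
\end{equation}
Here $c_0>0$ and the implied constants depend only on $F$ and $p$. We also replace the constant $1$ in \eqref{bound} by the best possible one for each $k$ and $\gamma$.

Several lines of earlier work are close to ours. \citet{mallows} and \citet{kemperman} bounded moments of a single order statistic under limited independence, and \citet{rychlik} treats $L$-statistics under arbitrary dependence. \citet{bgp} used the classical moment problem to study sums of $k$-wise independent bits, and showed that the probability of a majority among fair bits is determined up to $O(k^{-1/2})$. Logarithmic losses at low independence are known in hashing \citep{bcfm,ks,pt}. The bias of TVaR is an integral over thresholds, and a fixed number of moments does not determine the integrand even to first order. Bounds for one threshold at a time therefore do not give \eqref{summary}, which rests on cancellation between thresholds. We know of no earlier version of \eqref{summary}. Its proof adapts two devices from complexity theory: the dual polynomials of \citet{spalek} and \citet{bt} for the lower bound, and the Fourier mollification of \citet{knw} for the upper bound.

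Section~\ref{sec:comment} gives an explicit example. Section~\ref{sec:main} states the main results, Section~\ref{sec:num} gives some numerical values, and Section~\ref{sec:concl} concludes. The proofs are collected in Appendix~\ref{app}.

\section{A commentary on pairwise independent samples}\label{sec:comment}

For $2\le k\le n$, let $\DD_{n,k}$ be the set of joint laws of $k$-wise independent variables $U_1,\dots,U_n$, each uniform on $(0,1)$. We call such a law a \emph{design}, and put $X_i=Q(U_i)$. The randomized probability integral transform shows that every $k$-wise independent sample from $F$ has this form. The iid design is denoted by $\PP_0$, its expectation by $\E_0$, and the bias under a design $\PP$ by $B_n(\PP)$.

Designs can be built from counts. Split $(0,1]$ into intervals of lengths $\pi_1,\dots,\pi_d$, and draw non-negative integers $N_1,\dots,N_d$ with sum $n$. Place $N_i$ independent uniform points in the $i$th interval, and list all the points in random order. The probability that $k$ given observations fall in given intervals is a factorial moment of the counts of order $k$, divided by $n!/(n-k)!$. Hence \emph{this exchangeable design is $k$-wise independent whenever the counts have the multinomial moments up to order $k$}.

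Now take $d=n-1$ intervals of equal length, numbered from the top down, and draw $J$ with
\begin{equation}\label{design}
\PP(J=j)=\frac{n}{d\,j(j+1)},\qquad j=1,\dots,d.
\end{equation}
Leave the intervals $1,\dots,J-1$ empty. Put $J+1$ points in interval $J$, and one point in each remaining interval. This sample is usually almost stratified, but occasionally it misses the whole upper tail.

\begin{proposition}\label{prop}
The design \eqref{design} is pairwise independent. If $\E|X|<\infty$ and $Q$ is continuous at $p$, then its bias satisfies
\begin{equation}\label{odds}
\lim_{n\to\infty}nB_n=-\int_{-\infty}^{\xi_p}\frac{F(x)}{1-F(x)}\rd x .
\end{equation}
\end{proposition}

The rate in \eqref{odds} is that of \eqref{lead}, but the density at the quantile has disappeared. The bias now depends on the entire distribution below $\xi_p$.

\section{Main results}\label{sec:main}

We work with the following conditions.
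\begin{itemize}
\item[(C$_1$)] $\E|X|<\infty$.
\item[(C$_2$)] $F$ has a continuous density $f$ in a neighborhood of $\xi_p$, and $f(\xi_p)>0$.
\end{itemize}
Condition (C$_2$) is the one used by \citet{gsw} for \eqref{lead}. They allow a heavier left tail than (C$_1$) does, but for losses bounded from below the moment conditions coincide.

Let $G$ be the empirical CDF of $U_1,\dots,U_n$, let $x_+=\max(x,0)$, and put
\[
\varphi(u)=\begin{cases}(G(u)-p)_+,&u<p,\\ (p-G(u))_+,&u\ge p,\end{cases}
\qquad
\rho=\int_{\mathbb R}\varphi(F(x))\rd x=\int_{(0,1)}\varphi(u)\rd Q(u).
\]
Our starting point is a form of Theorem~3.1 of \citet{gwz}.

\begin{lemma}\label{lem:rep}
Under {\rm(C$_1$)}, every design satisfies $-qB_n=\E(\rho)<\infty$.
\end{lemma}

The first theorem locates the degree of independence at which the leading term becomes valid. Recall that $\Err_{n,k}=\sup_{\PP\in\DD_{n,k}}|B_n(\PP)-\ell_n|$, which is non-increasing in $k$.

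\begin{theorem}\label{thm:four}
Fix $p\in(0,1)$ and any $F$ satisfying {\rm(C$_1$)} and {\rm(C$_2$)}. Then $\Err_{n,2}=O(n^{-1})$ and $\Err_{n,4}=o(n^{-1})$. On the other hand, there are exchangeable designs $\PP_n\in\DD_{n,3}$ with
\[
\liminf_{n\to\infty}B_n(\PP_n)/\ell_n>1 .
\]
\end{theorem}

Our central result gives the size of the remainder.

\begin{theorem}\label{thm:rem}
Fix $p\in(0,1)$ and any $F$ satisfying {\rm(C$_1$)} and {\rm(C$_2$)}. The following hold with positive constants $c_0,c,C$ that depend only on $F$ and $p$.
\begin{itemize}
\item[\rm(i)] For $2\le k\le c_0n$, there are exchangeable designs $\PP_+,\PP_-\in\DD_{n,k}$, whose densities with respect to $\PP_0$ lie in $[1/2,3/2]$, such that
\[
B_n(\PP_-)-B_n(\PP_+)\ge 2c\,n^{-5/4}k^{-3/4}.
\]
In particular, $\Err_{n,k}\ge c\,n^{-5/4}k^{-3/4}$.
\item[\rm(ii)] If $f$ is twice continuously differentiable near $\xi_p$, then $\Err_{n,k}\le C\,n^{-5/4}k^{-3/4}$ for all $4\le k\le n$.
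\end{itemize}
\end{theorem}

\begin{remark}
Part {\rm(i)} compares two designs with the same marginal law. The lower bound therefore persists if $\ell_n$ is replaced by any other function of $F$, $p$, $n$ and $k$. Adding terms to the expansion cannot remove it.
\end{remark}

\begin{remark}
The proof of \eqref{lead} in \citet{gsw} evaluates its principal term up to $O(n^{-5/4}(\log n)^{3/4})$. The exponent $5/4$ is familiar from the pathwise theory of the Vervaat error process \citep{ccfsz}. For iid data and a smooth density, part {\rm(ii)} with $k=n$ shows that the remainder in the bias is only $O(n^{-2})$. For each fixed $k\ge4$, however, the exponent $5/4$ is exact. The order $O(n^{-2})$ is guaranteed if and only if $k/n$ stays bounded away from zero.
\end{remark}

We turn to the bound \eqref{bound}. For fixed $p$, $k$ and $\gamma$, its best constant is
\[
C_k(\gamma)=\sup\ \limsup_{n\to\infty}\ \sup_{\PP\in\DD_{n,k}}\frac{-B_n(\PP)}{\beta_n},
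\]
where the first supremum is over all $F$ and $c_\gamma>0$ that satisfy (C$_1$) and satisfy \eqref{holder} near $p$. Let $\Gamma_m$ be the $m$-point Gauss--Hermite law. This is the symmetric law on the zeros of the $m$th Hermite polynomial that has the standard normal moments up to order $2m-1$.

\begin{theorem}\label{thm:const}
Let $p\in(0,1)$, $k\ge2$, $\gamma\in(0,1]$ and $r=\lfloor(k+2)/4\rfloor$. If $\gamma<1$ or $k\ge4$, then
\[
C_k(\gamma)=\frac1{1+\gamma}\int|z|^{1+\gamma}\rd\Gamma_{2r}(z).
\]
In the remaining cases, $C_2(1)=C_3(1)=\infty$.
\end{theorem}

\begin{remark}
The finite constants equal $1/(1+\gamma)$ when $k\le5$, and they do not increase with $k$. So whenever \eqref{bound} holds with some constant, it holds with a constant below $1$. As $k\to\infty$, $C_k(\gamma)$ tends to $\E|\mathcal N|^{1+\gamma}/(1+\gamma)$, where $\mathcal N$ is standard normal.
\end{remark}

The infinite constants come from the behavior of $Q$ away from $p$. They become finite if the Lipschitz condition holds on all of $(0,1)$. For pairwise independent samples, the constant then grows logarithmically with the level.

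\begin{theorem}\label{thm:log}
Let $n\ge2$ and $1/2\le p<1$. Suppose that $|Q(u)-Q(p)|\le c_1|u-p|$ for all $u\in(0,1)$. Then every pairwise independent design satisfies
\[
-B_n\le\frac{c_1}n\Big(\log\frac1q+1\Big).
\]
For the uniform distribution on $(0,c_1)$, the design \eqref{design} satisfies
\[
-B_n\ge\frac{c_1}n\Big(\log\frac1{q+2/n}-p\Big).
\]
\end{theorem}

\begin{remark}
The designs above depend on $n$, but the logarithm also occurs along a single strictly stationary, pairwise independent sequence. Let $X_i=\Theta_0+i\Theta_1\bmod1$, with $\Theta_0,\Theta_1$ independent and uniform. We argue as in the analysis of linear hashing \citep{bcfm,pt}. Suppose that $\Theta_1=a/m+y/(mn)\bmod1$, where $a$ and $m$ are coprime, $m<1/q$ and $|y|<1$. For large $n$ these ranges of $\Theta_1$ are disjoint. The sample then lies in $m$ equally spaced arcs of length $|y|/m$, so it misses $(1-s,1)$ with conditional probability at least $(1-|y|-ms)_+$. With $\phi$ denoting Euler's function, Lemma~\ref{lem:rep} gives, for all large $n$,
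\[
-nB_n\ge n\int_q^1\PP\big(G(1-s)=1\big)\rd s\ge\frac13\sum_{m<1/q}\frac{\phi(m)}{m^2}(1-mq)^3 .
\]
The right-hand side is asymptotic to $2\pi^{-2}\log(1/q)$ as $p\to1$.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates the closed forms \eqref{lead} and \eqref{odds}. Its last row is the Pareto model $F(x)=1-x^{-3}$, $x>1$, which \citet{gsw} use in their simulations.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrr}
\hline
&\multicolumn{2}{c}{$p=95\%$}&\multicolumn{2}{c}{$p=97.5\%$}&\multicolumn{2}{c}{$p=99\%$}\\
&iid&pairwise&iid&pairwise&iid&pairwise\\
\hline
Uniform on $(0,1)$&0.475&2.046&0.488&2.714&0.495&3.615\\
Standard exponential&9.50&16.00&19.50&35.31&49.50&94.39\\
Pareto&8.60&11.61&22.23&31.53&76.59&112.15\\
\hline
\end{tabular}
\caption{The limit of $-nB_n$ under iid sampling and under the design \eqref{design}.}\label{tab}
\end{table}

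The effect is present at ordinary sample sizes. For uniform losses with $n=1000$ and $p=97.5\%$, Theorem~\ref{thm:log} places the worst value of $-nB_n$ over pairwise independent designs between $2.63$ and $4.69$. The iid bound \eqref{bound} has $n\beta_n=0.975$.

\section{Conclusions}\label{sec:concl}

For losses with a finite mean and a positive continuous density near the quantile, four-wise independence is exactly what guarantees the leading term of \citet{gsw}. For a smooth density, further independence reduces the worst-case remainder by the factor $k^{-3/4}$, and a fixed fraction of full independence is needed to reach $O(n^{-2})$. Their H\"older bound holds with a smaller constant for all $k\ge2$, except in the Lipschitz case with $k\le3$.

These are worst-case statements, and a particular design may behave better. We have not determined the exact order of $\Err_{n,k}$ for $k>c_0n$, where we prove only the bound $O(n^{-2})$, or the best additive constant in Theorem~\ref{thm:log}.

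\appendix
\section{Technical proofs}\label{app}

Put $\Delta(u)=G(u)-u$ on $[0,1]$, and $\Delta(u)=0$ elsewhere. Let
\[
Z=\Delta(p),\qquad D(t)=\Delta(p+t)-Z,\qquad \sigma_n=\sqrt{pq/n}.
\]
A polynomial of degree at most $k$ in sample averages has the same expectation under all designs in $\DD_{n,k}$. In particular, $\E\Delta(u)^2=u(1-u)/n$ and $\E D(t)^2\le|t|/n$. If $k\ge4$, then also $\E\Delta(u)^4\le u(1-u)/n^2$.

For $a>0$ we have $(|y|-a)_+\le\min\{y^2/(4a),\,y^4/a^3\}$. Since $\varphi(u)\le(|\Delta(u)|-|u-p|)_+$, it follows that
\begin{equation}\label{point}
\E\varphi(u)\le\frac{u(1-u)}{4n|u-p|}\quad(k\ge2),\qquad
\E\varphi(u)\le\frac{u(1-u)}{n^2|u-p|^3}\quad(k\ge4).
\end{equation}
Let $\rho_\eta$ be the part of the integral $\rho$ over $|u-p|\ge\eta$. Condition (C$_1$) gives $\int u(1-u)\rd Q(u)<\infty$. Hence, for fixed $\eta>0$ and uniformly over designs,
\begin{equation}\label{outer}
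\E\rho_\eta=O(n^{-1})\quad(k\ge2),\qquad \E\rho_\eta=O(n^{-2})\quad(k\ge4).
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rep}]
For any CDF $H$ with a finite mean, Fubini's theorem gives
\[
\int_p^1\big(H^{-1}(u)-\xi_p\big)\rd u=\int_{\xi_p}^\infty\big(1-H-(p-H)_+\big)\rd x-\int_{-\infty}^{\xi_p}(H-p)_+\rd x.
\]
Apply this to $\widehat F_n=G\circ F$ and to $F$, and subtract. We obtain $q(\widehat T_{n,p}-T_p)=\int_{\xi_p}^\infty(F-\widehat F_n)\rd x-\rho$, and the integral has mean zero. Finally, $\E\varphi(u)\le\E|\Delta(u)|\le2u(1-u)$, so $\E\rho$ is bounded uniformly over $n$ and over designs.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
We have $\PP(J<i)=(n/d)(i-1)/i$. Therefore $\E N_i=\E N_i(N_i-1)=n/d$. For $i<l$ we have $N_iN_l=N_i$, so $\E N_iN_l=n/d$ as well. These are the multinomial values, because $n(n-1)/d^2=n/d$.

Let $u$ lie in interval $i$, so that $i-1\le d(1-u)<i$. Then $G(u)\ge u-2/n$ always, $G(u)\le u+1/n$ if $J<i$, and $G(u)=1$ if $J>i$. Moreover,
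\begin{equation}\label{Jtail}
\PP(J>i)=\frac nd\Big(\frac1{i+1}-\frac1n\Big).
\end{equation}
For fixed $u$, we get $n\PP(J>i)\to u/(1-u)$ and $n\PP(J=i)\to0$. Hence $n\E\varphi(u)$ tends to $qu/(1-u)$ for $u<p$, and to $0$ for $u>p$. Near $p$ we have $\E\varphi(u)\le2/n+\PP(J\ge i)=O(n^{-1})$ uniformly in $u$, and away from $p$ we have \eqref{point}. The measure $\mathrm dQ$ has no atom at $p$, so dominated convergence and Lemma~\ref{lem:rep} give \eqref{odds}.
\end{proof}

Two auxiliary lemmas are needed for Theorems~\ref{thm:four} and \ref{thm:const}. The first concerns the part of $\rho$ near $p$. For $\gamma\in(0,1]$ and $0<\eta\le\min(p,q)$, put
\[
\Lambda=\int_0^\eta\big(\varphi(p-t)+\varphi(p+t)\big)\gamma t^{\gamma-1}\rd t .
\]

\begin{lemma}\label{lem:local}
For every pairwise independent design and every $\varepsilon\in(0,1)$,
\begin{align}
\E\Lambda&\le\frac{\E|Z|^{1+\gamma}}{(1+\gamma)(1-\varepsilon)^\gamma}+\frac{\eta^\gamma}{2\varepsilon n},\label{locup}\\
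\E\big(\Lambda\one_{\{|Z|\le\eta\}}\big)&\ge\frac{\E\big(|Z|^{1+\gamma}\one_{\{|Z|\le\eta\}}\big)}{(1+\gamma)(1+\varepsilon)^\gamma}-\frac{\eta^\gamma}{2\varepsilon n}.\label{loclow}
\end{align}
\end{lemma}

\begin{proof}
We have $\varphi(p-t)=(Z+D(-t)-t)_+$ and $\varphi(p+t)=(-Z-D(t)-t)_+$. For real $y$ and $v$,
\[
(y-(1+\varepsilon)t)_+-\frac{v^2}{4\varepsilon t}\le(y+v-t)_+\le(y-(1-\varepsilon)t)_++\frac{v^2}{4\varepsilon t}.
\]
Now use $\E D(\pm t)^2\le t/n$ and
\[
\int_0^\infty(|Z|-\theta t)_+\,\gamma t^{\gamma-1}\rd t=\frac{|Z|^{1+\gamma}}{(1+\gamma)\theta^\gamma}.
\]
When $\theta>1$ and $|Z|\le\eta$, the last integrand vanishes for $t>\eta$.
\end{proof}

The second lemma produces designs from counts $N=(N_1,\dots,N_d)$ on a fixed partition, as in Section~\ref{sec:comment}. Let $\mathbb L_n$ be the set of possible values of $(N-n\pi)/\sqrt n$. It lies in the hyperplane $\mathbb H=\{y:\sum y_i=0\}$. Let $\Gamma$ be the centered normal law on $\mathbb H$ with covariance $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$.

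\begin{lemma}\label{lem:complete}
Fix $k$. Let $\mu$ be a finitely supported law on $\mathbb H$ such that no non-zero polynomial on $\mathbb H$ of degree at most $k$ vanishes on its support. Let $\alpha_n$ be non-negative measures on $\mathbb L_n$ whose moments of orders $0,\dots,k$ converge to those of $\Gamma-\mu$. Then, for large $n$, there is an exchangeable design in $\DD_{n,k}$ under which $(N-n\pi)/\sqrt n$ has law $\alpha_n+\mu_n$, where the atoms and weights of $\mu_n$ converge to those of $\mu$.
\end{lemma}

\begin{proof}
Move each atom of $\mu$ to a nearest point of $\mathbb L_n$. We need weights on these points whose moments up to order $k$ equal the normalized multinomial moments minus those of $\alpha_n$. This is a linear system. Its matrix converges to a matrix of full row rank, and its right-hand side converges to the moments of $\mu$. So for large $n$ it has solutions that converge to the weights of $\mu$, and these solutions are eventually positive.
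\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:four}]
By (C$_2$), $Q$ is continuously differentiable near $p$, with $Q'(p)=g_0:=1/f(\xi_p)$. Note that $-q\ell_n=g_0pq/(2n)$. Take $\gamma=1$ and a small $\eta$, and let $g_-$ and $g_+$ be the minimum and maximum of $Q'$ on $[p-\eta,p+\eta]$. Then
\[
g_-\Lambda\le\rho\le g_+\Lambda+\rho_\eta .
\]
Together with \eqref{outer} and \eqref{locup}, this gives $\Err_{n,2}=O(n^{-1})$. If $k=4$, then $\E\rho_\eta=O(n^{-2})$ and $\E(Z^2\one_{\{|Z|>\eta\}})\le\eta^{-2}n^{-2}$. Apply Lemma~\ref{lem:local}, and let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. We find that $n\E\rho\to g_0pq/2$ uniformly over $\DD_{n,4}$.

For the counterexample, fix $z>0$ so small that $3z<\min(p,q)$ and $Q'\ge3g_0/4$ on $[p-z,p+z]$. Cut $(0,1]$ into six intervals at $p-3z$, $p-z$, $p$, $p+z$ and $p+3z$, and put
\[
v=(0,\,2z,\,-z,\,z,\,-2z,\,0)^\top .
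\]
Then $|v_i|\le\pi_i$ and $\sum v_i^2/\pi_i=6z<1$. By the Cauchy--Schwarz inequality, $\Sigma-vv^\top$ is positive definite on $\mathbb H$. Let $\mu$ be a linear image of the product law $\Gamma_4^{\otimes5}$ that has this covariance.

Choose two count vectors within $O(1)$ of $n(\pi+v)$ and $n(\pi-v)$, and let $\alpha_n$ give each of them mass $1/(2n)$. Their normalized values are $\pm\sqrt n\,v+O(n^{-1/2})$. The second moments of $\alpha_n$ thus tend to $vv^\top$, while its moments of orders $0$, $1$ and $3$ tend to zero. Lemma~\ref{lem:complete} provides designs $\PP_n\in\DD_{n,3}$.

On the first exceptional count vector, $G=p+z+O(n^{-1})$ throughout $[p-z,p]$. On the second,
\begin{equation}\label{rare}
G=p-z+O(n^{-1})\quad\text{throughout }[p,p+z].
\end{equation}
In both cases $|Z|\to z$ and $\rho\ge3g_0z^2/4-o(1)$. For $\eta<z$, the part $\mu_n$ gives $n\E(Z^2\one_{\{|Z|\le\eta\}})\to pq-z^2$. Use \eqref{loclow} on the event $\{|Z|\le\eta\}$, add the exceptional contribution, and let $\eta\to0$ and then $\varepsilon\to0$. This yields
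\[
\liminf_{n\to\infty}n\E\rho\ge\frac{g_0}2(pq-z^2)+\frac{3g_0z^2}4>\frac{g_0pq}2 .\qedhere
\]
\end{proof}

In the next two proofs, $c$ and $C$ denote positive constants that depend only on $F$ and $p$ and may change between occurrences.

\begin{proof}[\bf Proof of Theorem~\ref{thm:rem}(i)]
We construct a symmetric function $h$ of the sample, with $|h|\le1/2$, that is orthogonal under $\PP_0$ to every bounded function of $k$ observations and satisfies
\begin{equation}\label{goal}
\E_0(h\rho)\ge c\,n^{-5/4}k^{-3/4}.
\end{equation}
By Lemma~\ref{lem:rep}, the designs $\mathrm d\PP_\pm=(1\pm h)\rd\PP_0$ then have the stated properties.

Put $a=\sqrt{pq}/24$ and $L=\lfloor a\sqrt{n/k}\rfloor$. Taking $c_0$ small ensures that $L\ge16$ and that $n$ is as large as we need.

\smallskip\noindent\emph{Step 1: weights that annihilate polynomials.}
Let $\mathcal S$ be the set of the $2k+2$ zeros of
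\[
\Pi(x)=(x^2-1)\prod_{j=1}^k\Big(1-\frac{x^2}{(4j-2)^2}\Big),
\]
and put $\omega_x=1/\Pi'(x)$ for $x\in\mathcal S$. These weights are proportional to those of a divided difference, so $\sum_x\omega_xP(x)=0$ for every polynomial $P$ of degree at most $2k$. Also $\omega_{-x}=-\omega_x$.

The products $\prod_{j\ge1}(1-(4j-2)^{-2})=\cos(\pi/4)$ and $\prod_{j\ge2}(1-(2j-1)^{-2})=\pi/4$ give $2/3\le\omega_1<1$ and $-1/2<\omega_2<0$. For $x=4j-2$, equal spacing of the even nodes gives
\[
\omega_x=(-1)^{j-1}\frac{3\omega_2}{x^2-1}\prod_{i=1}^{j-1}\frac{k-i}{k+i}.
\]
These terms alternate in sign and decrease in size. The last product is at most $e^{-j(j-1)/k}$, and $j(j-1)=(x^2-4)/16$. Consequently,
\begin{equation}\label{omega}
\Omega:=\sum_{x>0}\omega_x\ge\omega_1+\omega_2\ge\frac16,\qquad
|\omega_x|\le Cx^{-2}e^{-x^2/(16k)}.
\end{equation}

For $x\in\mathcal S$, define the disjoint blocks of integers $\mathcal B_x=\{\lceil np\rceil+2Lx+l:0\le l<L\}$. Put $w(i)=\omega_x$ for $i\in\mathcal B_x$, and $w(i)=0$ outside the blocks. Then
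\begin{equation}\label{kill}
\sum_iw(i)P(i)=0\quad\text{whenever }\deg P\le k.
\end{equation}
For $i\in\mathcal B_x$ we have $|i-np|\le3L|x|\le12a\sqrt{c_0}\,n$. So all blocks lie in $[0,n-L]$ if $c_0$ is small. Moreover, $i\ge np$ if $x>0$, and $i+L\le np$ if $x<0$.

\smallskip\noindent\emph{Step 2: definition of $h$, and orthogonality.}
Let $\lambda=L/(2n)$, $u_j=p+j\lambda$ and $I_j=(u_j,u_{j+1}]$ for $0\le j<\lceil\sqrt k\rceil$. These intervals lie in $(p,p+n^{-1/2}]$, where $Q'\ge c$. Let $M_j=nG(u_j)$, and let $K_j$ be the number of points in $I_j$. Let $S_j$ be the number in the left half of $I_j$ minus the number in the right half. By Chebyshev's inequality, the event $A_j=\{L/4\le K_j\le L\}$ has $\PP_0(A_j)\ge1-8/L\ge1/2$.

Under $\PP_0$ and given $(K_j,S_j)$, the count $M_j$ is binomial with parameters $n-K_j$ and $\theta_j=u_j/(1-\lambda)$. Write $b_{j,K_j}$ for its probability mass function, and set
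\[
h_j=\one_{A_j}\operatorname{sign}(S_j)\,\frac{w(M_j)}{\sqrt n\;b_{j,K_j}(M_j)} .
\]
Consider any bounded function of $k$ observations. Its conditional expectation given $(M_j,K_j,S_j)$ is a polynomial of degree at most $k$ in these counts, by the factorial formula in Section~\ref{sec:comment}. Summing over $M_j$ first and using \eqref{kill}, we see that the function is orthogonal to $h_j$.

\smallskip\noindent\emph{Step 3: boundedness.}
For $0\le i\le\nu$ and $0<\theta<1$,
\[
\binom\nu i\theta^i(1-\theta)^{\nu-i}\ge\frac1{\sqrt{2\nu}}\exp\Big(-\frac{(i-\nu\theta)^2}{\nu\theta(1-\theta)}\Big).
\]
Indeed, the left-hand side is at least $(2\nu)^{-1/2}$ when $\theta=i/\nu$ \citep[Ch.~10, Lemma~7]{ms}, and the Kullback--Leibler divergence is at most the $\chi^2$ divergence. For $K\le L$ and large $n$, we have $|(n-K)\theta_j-np|\le3\sqrt n$ and $(n-K)\theta_j(1-\theta_j)\ge npq/2$. So for $i\in\mathcal B_x$, the choice of $a$ gives
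\[
b_{j,K}(i)\ge\frac1{\sqrt{2n}}\exp\Big(-\frac{36(n+L^2x^2)}{npq}\Big)\ge\frac c{\sqrt n}\,e^{-x^2/(16k)} .
\]
By \eqref{omega}, it follows that $|h_j|\le C\one_{A_j}(1+|M_j-np|/L)^{-2}$. Since $M_{j+1}=M_j+K_j$, the values $M_j$ for which $A_j$ occurs are at least $L/4$ apart. Hence $\sum_j|h_j|\le C_*$ for every sample, where $C_*$ depends only on $p$. We take $h=\sum_jh_j/(2C_*)$.

\smallskip\noindent\emph{Step 4: correlation with $\rho$.}
Reflect the points of $I_j$ about its midpoint. This preserves $\PP_0$, $M_j$, $K_j$ and the values of $G$ outside $I_j$, and it changes the sign of $h_j$. So only the part of $\rho$ over $I_j$ contributes to $\E_0(h_j\rho)$.

Suppose that $A_j$ occurs, that $M_j\in\mathcal B_x$ and that $u\in I_j$. If $x>0$, then $\varphi(u)=0$. If $x<0$, then $M_j+K_j\le np$, so $\varphi(u)=p-G(u)$ and
\[
\E_0\big(\varphi(u)\mid M_j,K_j,S_j\big)=p-\frac{M_j}n-\frac{K_j(u-u_j)}{n\lambda}-\frac{S_j}{2n}\,\zeta_j(u).
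\]
Here $\zeta_j$ is the tent function that vanishes at the ends of $I_j$ and equals $1$ at its midpoint. Only the last term survives multiplication by $\operatorname{sign}(S_j)$ and averaging. The sum of $w$ over the blocks with $x<0$ is $-L\Omega$. Therefore
\[
\E_0(h_j\rho)=\frac{L\Omega}{\sqrt n}\cdot\frac{\E_0(|S_j|\one_{A_j})}{2n}\int_{I_j}\zeta_j\rd Q .
\]
Given $K_j$, the variable $S_j$ is a sum of $K_j$ independent random signs, so $\E_0(|S_j|\mid K_j)\ge\sqrt{K_j/3}$. The integral is at least $c\lambda$. Thus $\E_0(h_j\rho)\ge c(L/n)^{5/2}\ge c(nk)^{-5/4}$. Summing over the $\lceil\sqrt k\rceil$ intervals proves \eqref{goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rem}(ii)]
Fix $\eta>0$ such that $2\eta<\min(p,q)$ and $g(t)=Q'(p+t)$ is twice continuously differentiable on $[-\eta,\eta]$. As $\E\rho$ is uniformly bounded, we may assume that $n$ is large. Put
\[
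m=\Big\lfloor\tfrac12\min\big(k,\tfrac{\eta^2n}{16}\big)\Big\rfloor,\qquad
\tau=e\sqrt{\frac mn},\qquad \delta=\frac{e^2}{\sqrt{nm}},\qquad r_n=n^{-5/4}m^{-3/4}.
\]
Then $m\ge\max(2,ck)$, $2\tau\le\eta$ and $n\delta\ge1$. Each of
\[
n^{-2},\qquad \delta^{3/2}n^{-1/2},\qquad e^{-m}\tau^{3/2}n^{-1/2}
\]
is $O(r_n)$. We must show that $\E\rho=g(0)pq/(2n)+O(r_n)$ uniformly over $\DD_{n,k}$.

By a \emph{centered average} we mean $Y=n^{-1}\sum_i(\psi(U_i)-\E\psi(U_i))$ with $0\le\psi\le1$. Since $2m\le k$, Hoeffding's inequality gives
\begin{equation}\label{mom}
\E Y^{2m}=\E_0Y^{2m}\le2\,m!\,(2n)^{-m}\le(m/n)^m .
\end{equation}

\smallskip\noindent\emph{Step 1: localization.}
For real $t$, put $x_t=t+\Delta(p+t)=Z+t+D(t)$ and $H(t)=(x_t)_+-(Z+t)_+$. Then $|H(t)|\le|D(t)|$ and
\[
\rho=\rho_\eta+\Psi(Z)+\int_{-\eta}^\eta\big(H(t)-\one_{\{t\ge0\}}D(t)\big)g(t)\rd t,
\]
where
\[
\Psi(z)=\int_0^\eta\big((z-t)_+g(-t)+(-z-t)_+g(t)\big)\rd t=\frac{g(0)z^2}2-\frac{g'(0)z^3}6+O(z^4)
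\]
for $|z|\le1$. The quantities $\E\rho_\eta$, $\E Z^3$ and $\E Z^4$ are all $O(n^{-2})$, and $\E D(t)=0$.

The variable $H(t)-\one_{\{t\ge0\}}D(t)$ is at most $|D(t)|$ in size. It vanishes unless $|Z|\ge|t|$ or $|\Delta(p+t)|\ge|t|$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\[
|\E H(t)|\le\sqrt{2|t|/n}\,\big(\sqrt{m/n}\big/|t|\big)^m .
\]
As $m\ge2$, the integral of this bound over $|t|\ge\tau$ is at most $Ce^{-m}\tau^{3/2}n^{-1/2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $W(t)=\chi(t/\tau)g(t)$, so that $|W|\le C$ and $|W''|\le C\tau^{-2}$. We have shown that
\begin{equation}\label{reduce}
\E\rho=\frac{g(0)pq}{2n}+\E V+O(r_n),\qquad V=\int H(t)W(t)\rd t .
\end{equation}
The bound $\E|V|\le C\tau^{3/2}n^{-1/2}$ completes the proof if $m\le3$. Assume from now on that $m\ge4$, so that $\delta\le\tau$. Steps 2--4 show that $\E V-\E_0V=O(r_n)$. By \eqref{reduce}, this reduces the claim to the iid case, which is Step 5.

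\smallskip\noindent\emph{Step 2: smooth functions.}
Let $Y$ be a centered average, let $A$ be a polynomial of degree at most $m$ in centered averages, and let $\phi$ satisfy $\sup|\phi^{(m)}|\le\delta^{-m}$. Then, for every real $y$,
\begin{equation}\label{fool}
\big|\E\big(\phi(y+Y)A\big)-\E_0\big(\phi(y+Y)A\big)\big|\le2e^{-m}(\E_0A^2)^{1/2}.
\end{equation}
To see this, expand $\phi$ about $y$ to order $m-1$. The polynomial part, multiplied by $A$, has the same expectation under both designs. By \eqref{mom}, the remainder contributes at most $\delta^{-m}(m/n)^{m/2}(\E_0A^2)^{1/2}/m!$ under either design. Now use $m!\ge(m/e)^m$.

Let $\kappa(s)=\delta^{-1}\kappa_1(s/\delta)$, where $\kappa_1$ is the probability density proportional to $(\sin(y/8)/y)^8$. The density $\kappa_1$ is even, has exponential type $1$, and has a finite fifth absolute moment. Define
\[
\Phi(x)=\int(x+s)_+\kappa(s)\rd s,\qquad b(x)=\int\frac{\kappa(s)}{1+(x+s)^2/\delta^2}\rd s .
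\]
The functions $\Phi'$ and $b$ take values in $[0,1]$ and are entire of exponential type at most $1/\delta$. By Bernstein's inequality, their $m$th derivatives are bounded by $\delta^{-m}$, so \eqref{fool} applies to both. The second moment of $\kappa_1$ also gives
\begin{equation}\label{bprop}
b(x)\asymp(1+x^2/\delta^2)^{-1},\qquad|\one_{\{x>0\}}-\Phi'(x)|\le Cb(x).
\end{equation}

\smallskip\noindent\emph{Step 3: averaging over shifts.}
Since $\kappa$ is even, Taylor's formula gives
\[
\E\Big|\int H\,(W-W*\kappa)\rd t\Big|\le\frac C{\sqrt n}\int\kappa(s)\,s^2\,\frac{(\tau+|s|)^{1/2}}{\tau}\rd s\le C\delta^{3/2}n^{-1/2}.
\]
We may therefore replace $V$ by $\iint W(t)\kappa(s)H(t+s)\rd s\rd t$. Put $D_{t,s}=D(t+s)-D(t)$, so that $x_{t+s}=x_t+s+D_{t,s}$. Define $R_{t,s}$ by
\[
(x_{t+s})_+=(x_t+s)_++\Phi'(x_t)D_{t,s}+R_{t,s}.
\]
The double integral then equals
\begin{equation}\label{three}
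\int W(t)\big(\Phi(x_t)-\Phi(Z+t)\big)\rd t+\iint W(t)\kappa(s)\big(\Phi'(x_t)D_{t,s}+R_{t,s}\big)\rd s\rd t .
\end{equation}
We have
\[
\Phi(x_t)-\Phi(Z+t)=\int_0^1\Phi'\big(t+Z+\lambda D(t)\big)D(t)\rd\lambda,
\]
and $Z+\lambda D(t)=(1-\lambda)\Delta(p)+\lambda\Delta(p+t)$ is a centered average. Apply \eqref{fool} with $A=D(t)$ and with $A=D_{t,s}$. Apart from the term with $R_{t,s}$, the expectations of \eqref{three} under $\PP$ and $\PP_0$ differ by at most $Ce^{-m}\tau^{3/2}n^{-1/2}$.

\smallskip\noindent\emph{Step 4: the term with $R_{t,s}$.}
We can write
\[
R_{t,s}=D_{t,s}\int_0^1\big(\one_{\{x_t+s+\lambda D_{t,s}>0\}}-\Phi'(x_t)\big)\rd\lambda .
\]
If $|x_t|>|s|+|D_{t,s}|$, the integrand is $\one_{\{x_t>0\}}-\Phi'(x_t)$. Otherwise it is at most $1$ in size. In both cases, \eqref{bprop} bounds it by $C(1+s^2/\delta^2+D_{t,s}^2/\delta^2)\,b(x_t)$. Put
\[
\epsilon=\sqrt{\delta/n}\le\delta,\qquad\langle s\rangle=1+|s|/\delta,\qquad A_{t,s}=1+(D_{t,s}/\epsilon)^4 .
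\]
It follows that
\begin{equation}\label{Rbound}
|R_{t,s}|\le C\epsilon\langle s\rangle^2\,b(x_t)A_{t,s}.
\end{equation}
A binomial variable with mean $\mu$ has eighth central moment at most $C(1+\mu)^4$. Since $n\delta\ge1$, this gives $(\E_0A_{t,s}^2)^{1/2}\le C\langle s\rangle^2$. We claim that
\begin{equation}\label{occ}
\int_{-2\tau}^{2\tau}\E_0\big(b(x_t)A_{t,s}\big)\rd t\le C\delta\langle s\rangle^3 .
\end{equation}
If $|s|>\eta$, this follows from $b\le1$ and $4\tau\le2\delta\langle s\rangle$. Let $|s|\le\eta$ and $v=p+\min(t,t+s)$. Let $M$ and $K$ count the points in $(0,v]$ and in $(v,v+|s|]$. Then
\[
x_t=\frac{M+K\one_{\{s<0\}}}n-p,\qquad A_{t,s}=1+\frac{(K-n|s|)^4}{(n\delta)^2}.
\]
For $i+l\le n$, the beta integral gives
\[
\int_0^{1-|s|}\PP_0(M=i,K=l)\rd v=\frac1{n+1}\binom{n+1}l|s|^l(1-|s|)^{n+1-l}.
\]
This does not depend on $i$, and $\sum_{i\in\mathbb Z}b(i/n-p)\le Cn\delta$. Sum over $i$, and then over $l$ using the binomial moment bound. The integral in \eqref{occ} is at most $C\delta\langle s\rangle^2$, which proves the claim.

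The polynomial $A_{t,s}$ has degree $4\le m$, and $\tau e^{-m}\le\delta$. So \eqref{fool} shows that \eqref{occ} also holds with $\E$ in place of $\E_0$. By \eqref{Rbound}, under either design,
\[
\E\Big|\iint W(t)\kappa(s)R_{t,s}\rd s\rd t\Big|\le C\epsilon\delta\int\kappa(s)\langle s\rangle^5\rd s\le C\delta^{3/2}n^{-1/2}.
\]
Hence $\E V-\E_0V=O(r_n)$.

\smallskip\noindent\emph{Step 5: the iid case.}
For every polynomial $P$,
\begin{equation}\label{poly}
\int_0^1\E_0\varphi(u)\,P'(u)\rd u=\int_p^1\big(P(s)-\E_0P(U_{\lceil ns\rceil:n})\big)\rd s,
\end{equation}
where $U_{i:n}$ is the $i$th order statistic. This is Lemma~\ref{lem:rep} when $P$ is increasing on $[0,1]$, and the general case follows by linearity. Let $s_i=(i-\frac12)/n$. From $\E_0U_{i:n}^j=\prod_{l=0}^{j-1}(i+l)/(n+1+l)$ we obtain, uniformly in $i$,
\[
\E_0P(U_{i:n})=P(s_i)+\frac1{2n}\big(s(1-s)P'(s)\big)'\Big|_{s=s_i}+O(n^{-2}).
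\]
By the midpoint rule, in which the incomplete cell at $p$ also costs $O(n^{-2})$, the right-hand side of \eqref{poly} is $pqP'(p)/(2n)+O(n^{-2})$. Therefore
\[
\int_0^1(u-p)^j\,\E_0\varphi(u)\rd u=\frac{pq}{2n}\one_{\{j=0\}}+O(n^{-2}),\qquad j=0,1,2 .
\]
By \eqref{point}, the same holds for the integrals over $|u-p|<\eta$. Since $\varphi\ge0$ and $g(t)=g(0)+g'(0)t+O(t^2)$, we conclude from \eqref{outer} that $\E_0\rho=g(0)pq/(2n)+O(n^{-2})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:const}]
Note that $4r-2\le k\le4r+1$.

\smallskip\noindent\emph{Upper bound.}
Let \eqref{holder} hold for $|u-p|\le\eta$. For $0<t\le\eta$ it implies
\begin{equation}\label{subst}
F(\xi_p+c_\gamma t^\gamma)\ge p+t,\qquad F(\xi_p-c_\gamma t^\gamma)\le p-t .
\end{equation}
The function $\varphi$ is non-decreasing to the left of $p$ and non-increasing to the right. The substitutions $x=\xi_p\pm c_\gamma t^\gamma$ therefore give $\rho\le c_\gamma\Lambda+\rho_\eta$. If $\gamma<1$ or $k\ge4$, then $\E\rho_\eta=o(\sigma_n^{1+\gamma})$ by \eqref{outer}. Use \eqref{locup}, and let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. We obtain
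\[
(1+\gamma)\,C_k(\gamma)\le\limsup_{n\to\infty}\ \sup_{\DD_{n,k}}\E|Z/\sigma_n|^{1+\gamma}.
\]
For $\gamma=1$ the right-hand side is $1$, as required.

For $\gamma<1$, let $P$ be the polynomial of degree at most $2r-1$ that matches $y^{(1+\gamma)/2}$ and its derivative at the $r$ distinct squared atoms of $\Gamma_{2r}$. The $(2r)$th derivative of $y^{(1+\gamma)/2}$ is negative. By the remainder formula for Hermite interpolation, $|z|^{1+\gamma}\le P(z^2)$ for all real $z$. The polynomial $P(z^2)$ has degree at most $4r-2\le k$, so
\[
\E|Z/\sigma_n|^{1+\gamma}\le\E_0P(Z^2/\sigma_n^2)\longrightarrow\int P(z^2)\rd\Gamma_{2r}(z)=\int|z|^{1+\gamma}\rd\Gamma_{2r}(z).
\]

\smallskip\noindent\emph{Lower bound.}
Take $Q(u)=\operatorname{sign}(u-p)|u-p|^\gamma$ and $c_\gamma=1$, so that $\rho\ge\Lambda$. We apply Lemma~\ref{lem:complete} with $4r+1$ in place of $k$, with the partition $(0,p]$, $(p,1]$, and with $Z/\sigma_n$ as the coordinate on $\mathbb H$. For $\theta\in(0,1)$, let $\mu=(1-\theta)\Gamma_{2r}+\theta\Gamma_{4r+2}$, which has at least $4r+2$ atoms.

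The moments of $\Gamma-\mu$ up to order $4r+1$ vanish, except for the moment $a$ of order $4r$. Integrating the square of the monic Hermite polynomial of degree $2r$ shows that $a>0$. Let $\alpha_n$ put mass $a/(2n^r)$ at a lattice point nearest to $n^{1/4}$, and the same mass at one nearest to $-n^{1/4}$. The lattice spacing is $O(n^{-1/2})$. So the moment of $\alpha_n$ of order $4r$ tends to $a$, and its other moments up to order $4r+1$ tend to zero. The lemma gives designs in $\DD_{n,4r+1}\subset\DD_{n,k}$ with
\[
\liminf_{n\to\infty}\E\big(|Z/\sigma_n|^{1+\gamma}\one_{\{|Z|\le\eta\}}\big)\ge(1-\theta)\int|z|^{1+\gamma}\rd\Gamma_{2r}(z)
\]
for every $\eta>0$. Apply \eqref{loclow}, and let $\eta$, $\varepsilon$ and $\theta$ tend to zero in that order.

\smallskip\noindent\emph{The infinite constants.}
Use the three-wise independent designs from the proof of Theorem~\ref{thm:four}, with $z$ fixed. Take $Q(u)=u+K\one_{\{u>p+z/2\}}$ with $K>0$, which satisfies \eqref{holder} near $p$ with $\gamma=c_1=1$. The event \eqref{rare} has probability at least $1/(2n)$, so $\liminf n\E\rho\ge Kz/2$. As $K$ is arbitrary, $C_2(1)\ge C_3(1)=\infty$.
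\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:log}]
The distribution is supported in $[\xi_p-c_1p,\,\xi_p+c_1q]$, and \eqref{subst} holds with $\gamma=1$ across this interval. With $\eta=q$, it follows that
\[
\rho\le c_1\int_0^1\varphi(u)\rd u=c_1\Lambda+c_1\int_{2q}^1\varphi(1-s)\rd s .
\]
Inequality \eqref{locup} with $\varepsilon=1/2$ gives $\E\Lambda\le q(p+1)/n$.

For $s\ge2q$ we have $\varphi(1-s)=(\Delta(1-s)-s+q)_+$ and $\Delta(1-s)\le s$. The function $y\mapsto(y-s+q)/y^2$ increases on $(0,2(s-q)]$, and this interval contains $(0,s]$. Hence $\varphi(1-s)\le q\Delta(1-s)^2/s^2$, and so $\E\varphi(1-s)\le q(1-s)/(ns)$. Altogether,
\[
-\frac{nB_n}{c_1}\le p+1+\int_{2q}^1\frac{1-s}s\rd s=\log\frac1q+1+q-\log2\le\log\frac1q+1 .
\]

For the design \eqref{design} and $s>q$, the point $1-s$ lies in an interval with index $i\le ns+1$. We have $\varphi(1-s)=q$ when $J>i$. For the uniform distribution on $(0,c_1)$, Lemma~\ref{lem:rep} and \eqref{Jtail} give
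\[
-\frac{nB_n}{c_1}\ge\int_q^1\Big(\frac n{ns+2}-1\Big)\rd s\ge\log\frac1{q+2/n}-p .\qedhere
\]
\end{proof}

\end{document}
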